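# The detection boundary for gene and environment interactions through a shared index

Claude

*Autonomous unpublished manuscript*

## Abstract

In the single-index coefficient model of Ma and Xu, the environmental main effect and its interactions with the additive and dominance codes of a marker depend on one index of $d$ exposures. We determine, up to constant factors, the weakest interaction that can be detected uniformly in this model. We assume normal exposures and errors, an independent genotype with known frequencies, Hölder smoothness $r>1$, and $d\le n^{1-\delta}$. The boundary is obtained for every lower bound $\kappa\in[0,1]$ on the linear trend of the main effect and every upper bound $\theta$ on the degree of dominance. The rate for a known index is retained if and only if $d=O(\kappa^2n^{(4r-3)/(4r+1)})$. With unrestricted dominance, the optimal rate $\rho_0$ is attained by the better of a plug-in score test and a search over directions. With restricted dominance, it is $\min\{\rho_0,\,n^{-1/4}+\theta\rho_0\}$. Thus purely additive interactions of order $n^{-1/4}$ can be found without measuring the exposures, but any fixed degree of dominance removes this advantage.

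## 1. Introduction

Studies of gene and environment (G×E) interactions often record many exposures, and it is natural to summarize them by one score (Kerin and Marchini, 2020). Ma and Xu (2015) proposed a semiparametric model in which the score is estimated from the data and acts nonlinearly. For a continuous trait and one marker, without further covariates, their model is
$$
Y=m_0(U)+m_1(U)Z_1+m_2(U)Z_2+\varepsilon,\qquad U=\beta^TX,\quad |\beta|=1. \tag{1}
$$
Here $X\in\mathbb R^d$ contains the exposures, and $Z_1,Z_2$ are the additive and dominance codes of the genotype. For fixed $d$, they derived the null distribution of a spline score test of the hypothesis that $m_1$ and $m_2$ are constant. Its power was studied by simulation.

Unlike the model of Ma and Song (2015), model (1) uses the same index in every term. The main effect can therefore locate the index for an interaction that is too weak to do so itself. The three genotypes offer a second source of information, since an interaction may make the variance of the trait differ among them. In this paper, we determine how much any test can gain from these two sources.

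Suppose that exposures and errors are normal, the genotype is independent of both, the functions have smoothness $r>1$, and $d\le n^{1-\delta}$. Let the linear trend of $m_0$ be at least $\kappa$, and let the standard deviation of $m_2(U)$ be at most $\theta$ times that of $m_1(U)$. The trend locates the index to within an angle of order
$$\tau=\min\{1,\ \sqrt{d/(n\kappa^2)}\}.$$
Put $J_0=n^{2/(4r+1)}$, $J_d=\min\{(n^2/d)^{1/(4r+1)},(n/d)^{1/(2r)}\}$ and $H(J)=d\log(e+\tau J)$, and define
$$
\rho_P=\Big\{\frac{\tau^2}{\log(1+\tau^2J_0^2)}\Big\}^{r/2},\qquad
\rho_S=\Big\{\frac{\sqrt{H(J_d)}}{n}\Big\}^{2r/(4r+1)}+\Big\{\frac{H(J_d)}{n}\Big\}^{1/2}.
$$
We prove that the minimax detection rate for the standard deviation of the interaction is
$$
\rho_n=\min\{\rho_0,\ n^{-1/4}+\theta\rho_0\},\qquad \rho_0=\min(\rho_P,\rho_S). \tag{2}
$$
The upper and lower bounds agree, including logarithmic factors, uniformly in $d$, $\kappa$ and $\theta$.

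Several terms in (2) have precedents. For a known index, the rate is $J_0^{-r}=n^{-2r/(4r+1)}$; see Ingster and Suslina (2003). Comminges and Dalalyan (2013) studied minimax tests concerning a prespecified direction. Lin et al. (2018) found detection boundaries for sparse single-index models under a global null hypothesis, measuring the signal by an inverse regression eigenvalue. For additive noise, their boundary has a term that comes from a variance statistic, as does that of Ingster et al. (2010).

Sawaya et al. (2024) observed that for $d\asymp n$ an estimated index behaves like a covariate with normal measurement error, and they estimated the link by deconvolution. This idea explains the form of $\rho_P$. For optimality they referred to Fan and Truong (1993), whose bound treats the measurement error as given and does not cover procedures that use all of $X$. In genetics, variance heterogeneity was proposed as a screen for interactions by Paré et al. (2010), and its curvature in the allele count was used by Tong et al. (2022).

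To our knowledge, the dependence of the boundary on the main effect and on dominance has not been determined before. The main difficulty is that the data carry information about $\beta$ under both hypotheses. We handle this by bounding the information between the genotypes and the remaining data in terms of two posterior draws of $\beta$.

Section 2 gives the conditions and the test statistics. Section 3 states the bounds, and Section 4 evaluates them in examples. Section 5 discusses limitations. The proofs are in Appendix A.

## 2. Testing method

Let $G\in\{0,1,2\}$ be the allele count, and let $1,Z_1,Z_2$ be the orthonormal variables obtained from $1,G,G^2$ by the Gram–Schmidt process. Under Hardy–Weinberg equilibrium with allele frequency $1/2$, they are proportional to the codes of Ma and Xu. With $j=\lceil r\rceil-1$, the Hölder norm on $\mathbb R$ is
$$\|f\|_r=\sum_{i\le j}\|f^{(i)}\|_\infty+\sup_{u\ne v}\frac{|f^{(j)}(u)-f^{(j)}(v)|}{|u-v|^{r-j}}.$$
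Write $\sigma_\ell^2=\operatorname{var}m_\ell(U)$. We observe $n$ independent copies of $(X,G,Y)$ from (1), under the following conditions.

- **(C1)** $X\sim N(0,I_d)$, $\varepsilon\sim N(0,1)$ and $G$ are independent. The three genotype probabilities are fixed, positive and known.
- **(C2)** $\|m_\ell\|_r\le L$ for $\ell=0,1,2$, where $r>1$ and $L\ge 2r+7$ are fixed.
- **(C3)** $2\le d\le n^{1-\delta}$ for a fixed $\delta>0$.
- **(C4)** $|E\{Um_0(U)\}|\ge\kappa$ and $\sigma_2\le\theta\sigma_1$, where $\kappa\in[0,1]$ and $\theta\in[0,\infty]$ may depend on $n$.

The values $\kappa=0$ and $\theta=\infty$ impose no restriction. The variance of $Y$ due to interaction is $\Delta^2=\sigma_1^2+\sigma_2^2$, and the risk of a test $\mathcal T$ is
$$
\mathcal R(\mathcal T,\rho)=\sup_{\Delta=0}P(\mathcal T\text{ rejects})+\sup_{\Delta\ge\rho}P(\mathcal T\text{ accepts}).
$$
Both suprema are over the models satisfying (C1)–(C4).

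We write $\phi$ for the standard normal density, $\|\cdot\|_\phi$ for the norm of $L^2(\phi)$, and $\psi_0,\psi_1,\ldots$ for the orthonormal Hermite polynomials. Split the sample into three parts of size $N=\lfloor n/3\rfloor$. The constants $C_1,C_2,C_3$ below are fixed in Appendix A.

*1. Candidate directions.* From the first part, compute $\hat w=N^{-1}\sum Y_iX_i$ and $\hat\beta=\hat w/|\hat w|$. Let $\hat c_\ell$ be $N^{-1}\sum Y_iZ_{\ell i}$ truncated to $[-L,L]$.

If $\tau<1$, take a maximal $(\kappa/J)$-separated set containing $\hat w$ in the ball with center $\hat w$ and radius $C_1\kappa\tau$. Let $\mathcal B_J$ consist of the directions of its nonzero points. If $\tau=1$, let $\mathcal B_J$ be a maximal $(1/J)$-separated subset of the unit sphere. In both cases, a comparison of volumes gives $\log|\mathcal B_J|\le CH(J)$.

*2. The score statistic.* Put $\pi_k=e^{-k^2/2}$. For each integer $k\ge0$ with $\pi_k\ge J^{-2r}$, divide each of $[k,k+1)$ and $[-k-1,-k)$ into $\lceil J\pi_k^{1/(3r)}\rceil$ equal cells. Let $\Pi(v,v')$ be the kernel of the projection in $L^2(\phi)$ onto the functions that are polynomials of degree less than $r$ on each cell and vanish elsewhere. From the third part, compute
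$$
S_\ell(b)=N^{-1}\sum_{i\ne j}(Y_iZ_{\ell i}-\hat c_\ell)(Y_jZ_{\ell j}-\hat c_\ell)\,\Pi(b^TX_i,b^TX_j),\qquad \ell=1,2.
$$
Call $b$ regular if every cell $I$ contains at most $2Np_I$ of the points $b^TX_i$, where $p_I=\int_I\phi$. The test $\mathcal T(\mathcal B,J,h)$ rejects if $S_\ell(b)>C_2(\sqrt{Jh}+h)$ for some $\ell$ and some regular $b\in\mathcal B$.

*3. The variance statistic.* Put $\omega=E(Z_1^2Z_2)$. This is positive, because $Z_1^2$ is a quadratic in $G$ with positive leading coefficient. Expanding $\operatorname{var}(Y\mid G)$ gives
$$
\mathcal V:=E\{Z_2\operatorname{var}(Y\mid G)\}=\omega\sigma_1^2+\operatorname{cov}\{m_2(U),\tilde m(U)\}, \tag{3}
$$
where $\tilde m=2m_0+2E(Z_1Z_2^2)m_1+E(Z_2^3)m_2$. Let $\hat{\mathcal V}$ be the estimate of $\mathcal V$ based on the three within-genotype sample variances.

The two terms in (3) can cancel. To detect this, we compute from the third part
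$$
R^2=\sum_{k\ge1}k^{-s}\Big\{N^{-1}\sum_iY_iZ_{2i}\psi_k(\hat b^TX_i)\Big\}^2,\qquad s=(r+1)/2.
$$
The direction $\hat b$ is chosen from the first two parts as in Lemma A.6.

## 3. Detection boundary

Let $\gamma\in(0,1)$. The constants $c$, $C$ and $n_0$ depend only on $r,L,\delta,\gamma$ and the genotype probabilities.

**Theorem 1.** *Under Conditions (C1)–(C4), for $n\ge n_0$, every test satisfies $\mathcal R(\mathcal T,c\rho_n)\ge\gamma$, where $\rho_n$ is given in (2).*

To specify a test that attains the bound, let $J_P$ and $J_S$ be the unique positive solutions of
$$
nJ_P^{-2r}=\sqrt{J_P}\,e^{\tau^2J_P^2},\qquad nJ_S^{-2r}=\sqrt{J_SH(J_S)}+H(J_S), \tag{4}
$$
and put $J_*=\max(J_P,J_S)$. If $J_P\ge J_S$, use the plug-in test $\mathcal T(\{\hat\beta\},J_0,1)$. Otherwise use the search test $\mathcal T(\mathcal B_{J_S},J_S,H(J_S))$. Let $\mathcal T^*$ reject when this test rejects. If $J_*<n^{1/(4r)}$, let it also reject when $|\hat{\mathcal V}|+R>C_3n^{-1/2}$.

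**Theorem 2.** *Under Conditions (C1)–(C4), for $n\ge n_0$, we have $\mathcal R(\mathcal T^*,C\rho_n)\le\gamma$. The test $\mathcal T^*$ does not depend on $\theta$.*

**Corollary 1.** *Under Conditions (C1)–(C4), the known-index rate $n^{-2r/(4r+1)}$ is attainable if and only if $d=O(\kappa^2n^{(4r-3)/(4r+1)})$.*

**Remark.** If $\kappa$ is bounded away from zero, then $\rho_P\le C(J_0^{-r}+\tau^r)\le C\rho_S$. If $\theta$ is also bounded away from zero, the strategy of Ma and Xu, which is to estimate the index and then apply a series score test, cannot be improved in rate. Our version uses about $J_0$ cells. This lies within their restriction $J\ll n^{1/4}$ only for $r>7/4$.

**Remark.** The term $\theta\rho_0$ comes from the genotype curves
$$2\kappa\sin u+a\cos(Ju-\vartheta G),$$
in which each allele shifts the phase of a small oscillation. The additive interaction has order $a\vartheta$, and the dominance interaction has order at most $a\vartheta^2$. Although much smaller, the dominance term cancels the variance signal in (3), through its covariance with the main effect.

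## 4. Examples

The following rates are obtained by substitution in (2), under Conditions (C1)–(C4).

**Example 1 (Few exposures).** For fixed $d$,
$$\rho_n\asymp\big\{n^{-1}\sqrt{\log(e+\tau J_0)}\big\}^{2r/(4r+1)}.$$
A weak main effect costs at most a logarithmic factor.

**Example 2 (A weakening main effect).** Let $r=2$, $d\asymp n^{1/3}$ and $\kappa=n^{-t}$. For every $\theta$, the rate is as follows.

| Range | $\rho_n$ | Attained by |
|---|---|---|
| $0\le t\le 1/9$ | $n^{-4/9}$ | plug-in |
| $1/9<t\le1/6$ | $n^{2t-2/3}/\log n$ | plug-in |
| $t>1/6$ | $n^{-1/3}\sqrt{\log n}$ | search |

For $1/6<t<1/3$, the main effect gives a consistent estimate of the index up to sign. Yet the detection rate is the same as for $\kappa=0$.

**Example 3 (Many exposures and partial dominance).** Let $r=2$, $\kappa=1$, $d\asymp n^t$ and $\theta\le1$.

| Range | $\rho_n$ |
|---|---|
| $0\le t\le5/9$ | $n^{-4/9}$ |
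| $5/9<t\le3/4$ | $d/(n\log n)$ |
| $3/4<t<1$ | $n^{-1/4}+\theta d/(n\log n)$ |

In the last range, including the dominance function in the model changes the exponent of the rate.

## 5. Discussion

We have determined the order of the smallest detectable interaction in model (1) under Conditions (C1)–(C4). These conditions differ from those of Ma and Xu, who allow general links and dependence between genes and exposures, and who assume a compactly supported index. Theorem 1 applies to any larger model containing ours, but we claim attainability only under our conditions. In particular, binary traits are not covered.

The test uses $r$, $L$ and $\kappa$, and its search step takes time exponential in $d$. We have not determined the sharp constants, or whether $\rho_S$ can be attained in polynomial time.

## Appendix A. Proofs

Throughout, $n$ is large. Generic constants $c,C$ do not depend on the tuning constants $M\ge1$ and $\eta\le1$ introduced below.

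### A.1. Preliminaries

**Lemma A.1.** *(i) We have $\rho_P\asymp J_P^{-r}$, $\rho_S\asymp J_S^{-r}$ and $n^c\le J_S\le J_*\le J_0$.*

*(ii) If $J_P\ge J_S$, then $\tau^2J_P^2\le\log n$ and $\tau\le n^{-c}$.*

*(iii) If $J_1\ge J_*$ and $\nu_1=nJ_1^{-2r}$, then*
$$\min(\nu_1,\nu_1^2/J_1)\le\min\{4H(J_1),\,e^{2\tau^2J_1^2}\}. \tag{A.1}$$

*Proof.* With $x=\tau^2J_P^2$, the first equation in (4) reads $xe^{4x/(4r+1)}=\tau^2J_0^2$. Hence $J_P\le J_0$ and $x\asymp\log(1+\tau^2J_0^2)$.

With $l=\log(e+\tau J_S)$, the second equation gives
$$J_S\asymp\min\{(n^2/(dl))^{1/(4r+1)},(n/(dl))^{1/(2r)}\},\qquad cJ_d/\sqrt l\le J_S\le J_d\le J_0 .$$
Thus $l\asymp\log(e+\tau J_d)$, and (i) follows using (C3). In case (ii) we have $J_P\ge n^c$ and $e^{\tau^2J_P^2}\le n$, which give both claims.

For (iii), monotonicity in (4) gives $\nu_1\le\sqrt{J_1}e^{\tau^2J_1^2}$ and $\nu_1\le2\max\{\sqrt{J_1H(J_1)},H(J_1)\}$. ∎

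From now on we take $\rho_0=J_*^{-r}$, which changes $\rho_n$ by a bounded factor.

Write $f[k]=E\{f(U)\psi_k(U)\}$. For a unit vector $b$ with $q=b^T\beta$, we have $E\{f(U)\mid b^TX\}=f_q(b^TX)$, where $f_q(v)=Ef(qv+\sqrt{1-q^2}\,U)$. Clearly $\|f_q\|_r\le\|f\|_r$, and Mehler's formula gives $f_q[k]=q^kf[k]$.

**Lemma A.2.** *If $\|f\|_r\le C$ and $K\ge1$, then $\sum_{k>K}f[k]^2\le CK^{-r}$ and $\sum_{k>K}k^sf[k]^2\le CK^{s-r}$. Consequently,*
$$\|f_q\|_\phi^2\ge |q|^{2K}\{\operatorname{var}f(U)-CK^{-r}\}. \tag{A.2}$$

*Proof.* Let $j=\lceil r\rceil-1$. We may assume $K\ge2j$. For standard normal $U,U'$ with correlation $t=1-1/K$,
$$2\sum_{k\ge j}\frac{k!}{(k-j)!}(1-t^{k-j})f[k]^2=E\{f^{(j)}(U)-f^{(j)}(U')\}^2\le CK^{j-r}.$$
For $k>K$, the weight on the left is at least $cK^j$. This proves the first bound. The second follows by summing over dyadic blocks, since $s<r$. Keeping the terms $1\le k\le K$ in $\|f_q\|_\phi^2$ gives (A.2). ∎

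### A.2. Proof of Theorem 1

Let $m^\circ(u)=2\kappa\sin u$. Then $\|m^\circ\|_r\le L-1$ and $E\{Um^\circ(U)\}=2e^{-1/2}\kappa\ge\kappa$.

Let $\mu$ be the law of $\beta=(\sqrt{1-|v|^2},v^T)^T$, where $v$ is uniform on the ball of radius $\tau/2$ in $\mathbb R^{d-1}$. On its support, $|\beta-e_1|\le\tau$ and $\beta^T\beta'>0$. Also,
$$\mu^{\otimes2}(|\beta-\beta'|\le x\tau)\le(2x)^{d-1}\le(2x)^{d/2},\qquad 0<x\le1/2. \tag{A.3}$$
For a number $J_1\in[J_*,J_0]$ chosen below, put
$$J=\lceil MJ_1\rceil,\quad a=\eta J^{-r},\quad\nu=na^2,\quad\Gamma=\tau J,\quad \lambda=\lambda(\beta,\beta')=e^{-J^2|\beta-\beta'|^2/8}.$$
For an absolutely convergent series $F(u)=\sum_kF_ke^{iku}$, write $\|F\|_\circ^2=\sum_k|F_k|^2$.

**Lemma A.3.** *If $F$ and $F'$ contain only frequencies $|k|\ge J/2$, and $\beta^T\beta'\ge0$, then*
$$\big|E\{F(\beta^TX)\overline{F'(\beta'^TX)}\}\big|\le6\lambda\|F\|_\circ\|F'\|_\circ.$$

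*Proof.* The expectation is $\sum_{k,l}F_k\overline{F'_l}\,e^{-|k\beta-l\beta'|^2/2}$, and
$$|k\beta-l\beta'|^2\ge(|k|-|l|)^2+|kl|\,|\beta-\beta'|^2.$$
The symmetric matrix with entries $e^{-(|k|-|l|)^2/2}$ has row sums below 6, and hence operator norm below 6. ∎

The next lemma shows that two posterior draws of $\beta$ are rarely close. Second moment bounds of this type are familiar from spiked models; see Banks et al. (2018).

Let $P_\circ$ be the law of $n-1$ observations with regression function $m^\circ(e_1^TX)$. Suppose that, given $\beta\sim\mu$, data $\mathcal D$ have density $\Lambda_\beta$ with respect to $P_\circ$. Let $\bar\lambda=E\lambda(\beta,\beta')$, where $\beta,\beta'$ are conditionally independent draws from the posterior given $\mathcal D$.

**Lemma A.4.** *Suppose that $E_\circ(\Lambda_\beta\Lambda_{\beta'})\le e^{C_0(d+h\lambda)}$ on the support of $\mu^{\otimes2}$. There are $\Gamma_0\ge3$ and $c_0>0$, depending only on $C_0$, such that $\Gamma\ge\Gamma_0$ and $0\le h\le c_0d\log\Gamma$ imply*
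$$\bar\lambda\le\Gamma^{-d/16}+e^{-d-\Gamma/8}+e^{-c_0\Gamma^2}.$$

*Proof.* For a set $A$ of pairs, put $N_A=\iint_A\Lambda_\beta\Lambda_{\beta'}\,d\mu\,d\mu$, and let $\bar\Lambda=\int\Lambda_\beta\, d\mu$. Since $N_A\le\bar\Lambda^2$, the posterior pair falls in $A$ with probability
$$P(A)=E_\circ(N_A/\bar\Lambda)\le(E_\circ N_A)^{1/2}.$$

Let $A_1=\{|\beta-\beta'|\le\tau\Gamma^{-1/2}\}$. If $C_0c_0\le1/16$ and $\Gamma_0$ is large, then (A.3) gives
$$P(A_1)^2\le(\sqrt2\,e^{C_0}\Gamma^{C_0c_0-1/4})^d\le\Gamma^{-d/8}.$$
Outside $A_1$ we have $\lambda\le e^{-\Gamma/8}$, so that $h\lambda\le d$.

Put $x_0=e^{-4C_0-4}/2$ and $A_2=\{|\beta-\beta'|\le x_0\tau\}\setminus A_1$. Then $P(A_2)^2\le e^{2C_0d}(2x_0)^{d/2}=e^{-2d}$. Outside $A_1\cup A_2$ we have $\lambda\le e^{-x_0^2\Gamma^2/8}$. Take $c_0\le x_0^2/8$ and add the three contributions. ∎

To check the hypothesis of Lemma A.4, consider one observation with regression function $m^\circ(\beta^TX)+f$ or $m^\circ(\beta'^TX)+f'$. Here $f$ and $f'$ are functions of $(X,G)$ bounded by $Ca$. Put $D=m^\circ(\beta^TX)-m^\circ(e_1^TX)$, and define $D'$ likewise. Then $|D|\le4$ and $ED^2\le4\kappa^2\tau^2\le4d/n$.

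Since $e^x\le1+x+Cx^2$ on bounded sets, the product of the two likelihood ratios has expectation
$$
Ee^{(D+f)(D'+f')}\le\exp\{E(ff')+E(Df'+D'f)+C(d/n+a^4)\}. \tag{A.4}
$$

**Part I. An additive interaction of order $\min(\rho_0,n^{-1/4})$ is undetectable.**

Take $J_1=\max(J_*,n^{1/(4r)})$ and $h=\min(\nu,\nu^2/J)$. Then $na^4\le na^2J^{-2r}\le\eta^2$.

*Step 1: the alternatives.* Let $B(u)=\{\sin(Ju/2)/(J\sin(u/2))\}^2$ be the Fejér kernel of height one, and let $B_j(u)=B(u-2\pi j/J)$ for $1\le j\le J$. These are nonnegative trigonometric polynomials of degree less than $J$. They sum to one, and each has mean $1/J$ over a period. Put
$$g_j(u)=a\cos(2Ju)B_j(u),\qquad f_x=\sum_jx_jg_j\quad(x\in\mathbb R^J).$$
The frequencies of $f_x$ satisfy $J<|k|<3J$, and Jensen's inequality gives
$$\|f_x\|_\circ^2\le a^2|x|^2/J. \tag{A.5}$$

Let $\xi$ be uniform on $\{-1,1\}^J$ and independent of $\beta$. Then $|f_\xi|\le a$, and Bernstein's inequality for trigonometric polynomials gives $\|f_\xi\|_r\le C\eta$.

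The function $|\sum\xi_jB_j|$ equals one at each point $2\pi j/J$. By Bernstein's inequality again, it is at least $1/2$ within distance $1/(2J)$ of these points. Hence $\|f_\xi\|_\circ^2=\tfrac12a^2\|\sum\xi_jB_j\|^2_\circ\ge ca^2$. Since $f_\xi$ has mean zero over a period, and $\phi$ is bounded below on $[-\pi,\pi]$, we get $\operatorname{var}f_\xi(U)\ge ca^2$.

Let $Q$ be the law of the sample under $(m_0,m_1,m_2)=(m^\circ,f_\xi,0)$, averaged over $\beta$ and $\xi$. Let $Q_0$ be the corresponding null mixture under $(m^\circ,0,0)$. For small $\eta$, all these models satisfy (C1)–(C4), whatever $\theta$ is.

*Step 2: the posterior of the index.* Let $\mathcal D$ be the first $n-1$ observations under $Q$. The cross terms in (A.4) vanish, because $EZ_1=0$. By Lemma A.3 and (A.5),
$$(n-1)E\{f_\xi(\beta^TX)f_{\xi'}(\beta'^TX)\}=\xi^TA\xi',\qquad\|A\|_{\rm op}\le6\nu\lambda/J.$$
For independent sign vectors, $Ee^{\xi^TA\xi'}\le\exp\min(J\|A\|_{\rm op},J\|A\|_{\rm op}^2/2)\le e^{18h\lambda}$. So the hypothesis of Lemma A.4 holds, with $C_0$ free of $M$ and $\eta$.

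By (A.1),
$$h\le\eta^2\min\{4d\log(e+\Gamma),\,e^{2\Gamma^2/M^2}\}.$$
Choose $M^2\ge4/c_0$ and $8\eta^2\le c_0$. If $\Gamma\ge\Gamma_0$, Lemma A.4 gives
$$
h\bar\lambda^{1/2}\le8\eta^2d\log\Gamma\,(\Gamma^{-d/32}+e^{-d/2-\Gamma/16})+\eta^2\le C\eta^2. \tag{A.6}
$$
If $\Gamma<\Gamma_0$, the final bound still holds, since $h\le\eta^2e^{2\Gamma_0^2}$.

*Step 3: the posterior of the signs.* Put $\bar\xi(\beta)=E(\xi\mid\beta,\mathcal D)$ and $\bar f_\beta=f_{\bar\xi(\beta)}$. Given $\beta$, $\mathcal D$ and the other signs, $\xi_j$ has mean $\tanh W_j$, where
$$W_j=\xi_jv_j+\sum_{i<n}Z_{1i}g_j(U_i)\varepsilon_i,\qquad v_j=\sum_{i<n}Z_{1i}^2g_j(U_i)^2.$$
Given $(\xi_j,v_j)$, the law of $W_j$ is $N(\xi_jv_j,v_j)$. Jensen's inequality therefore gives
$$E\bar\xi_j^4\le E\min(1,\,v_j^4+6v_j^3+3v_j^2)\le10Ev_j^2.$$
The density of $U$ modulo $2\pi$ is bounded, so $Ev_j\le C\nu/J$. Since $J\le n$, we get $Ev_j^2\le(Ev_j)^2+Ca^2Ev_j\le C(\nu/J)^2$. By (A.5) and $|\bar\xi_j|\le1$,
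$$\{E\|\bar f_\beta\|_\circ^4\}^{1/2}\le Ca^2\min(1,\nu/J)=Ch/n. \tag{A.7}$$

*Step 4: the genotypes are nearly independent of the other data.* Let $\bar Q$ be the product of the marginal laws of $(G_i)_{i\le n}$ and $(X_i,Y_i)_{i\le n}$ under $Q$. Write $I$ for mutual information. By the chain rule, the independence of the $G_i$, and exchangeability,
$$
\mathrm{KL}(Q\|\bar Q)=\sum_iI\{G_i;(X_j,Y_j)_{j\le n},(G_j)_{j<i}\}\le nI(G_n;Y_n\mid X_n,\mathcal D).
$$
The last step also uses the independence of $G_n$ and $(X_n,\mathcal D)$.

Write $\langle\cdot\rangle$ for the posterior average over $(\beta,\xi)$ given $\mathcal D$, and put $u=\beta^TX_n$. Given $\mathcal D$, $X_n$ and $G_n=g$, the density of $Y_n$ is
$$p_g(y)=\langle\phi\{y-m^\circ(u)-Z_1(g)f_\xi(u)\}\rangle.$$
Let $p_\circ(y)=\langle\phi\{y-m^\circ(u)\}\rangle$, so that $p_\circ(y)\ge ce^{-y^2/2-2|y|}$. Mutual information is at most the mean Kullback–Leibler divergence to any reference density, and that divergence is at most the chi-square divergence. Therefore
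$$I(G_n;Y_n\mid X_n,\mathcal D)\le C\max_g\int E\{p_g(y)-p_\circ(y)\}^2e^{y^2/2+2|y|}\,dy. \tag{A.8}$$

Put $\Psi(y)=e^{-y^2/3}$. Each derivative of the periodic function $u\mapsto\phi'\{y-m^\circ(u)\}$ is bounded by a multiple of $\Psi(y)$. Its Fourier sum $w_y$ of degree $\lfloor J/2\rfloor$ thus approximates it uniformly within $CJ^{-r}\Psi(y)$. By Taylor's formula,
$$|p_g(y)-p_\circ(y)|\le C|\langle(\bar f_\beta w_y)(\beta^TX_n)\rangle|+CaJ^{-r}\Psi(y).$$

The product $\bar f_\beta w_y$ has only frequencies $|k|>J/2$, and $\|\bar f_\beta w_y\|_\circ\le C\Psi(y)\|\bar f_\beta\|_\circ$. Write the square of the posterior average using two draws $\beta,\beta'$, and integrate over $X_n$, which is independent of $\mathcal D$. Lemma A.3, the Cauchy–Schwarz inequality and (A.7) give
$$
E\langle(\bar f_\beta w_y)(\beta^TX_n)\rangle^2\le C\Psi(y)^2E(\lambda\|\bar f_\beta\|_\circ\|\bar f_{\beta'}\|_\circ)\le C\Psi(y)^2\bar\lambda^{1/2}h/n.
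$$
Here we used $\lambda^2\le\lambda$, and that each draw has the same joint law with $\mathcal D$ as the true index. The function $\Psi(y)^2e^{y^2/2+2|y|}$ is integrable. So (A.6) and (A.8) yield
$$\mathrm{KL}(Q\|\bar Q)\le C(h\bar\lambda^{1/2}+na^2J^{-2r})\le C\eta^2.$$

*Step 5: comparison with the null.* Under both $\bar Q$ and $Q_0$, the genotypes are independent of the other data. Given $(\beta,\xi)$, the chi-square divergence between the two laws of one pair $(X,Y)$ is
$$E\exp\{Z_1Z_1'f_\xi(U)^2\}-1\le Ca^4,$$
where $Z_1'$ is an independent copy of $Z_1$. By convexity, $\mathrm{KL}(\bar Q\|Q_0)\le Cna^4\le C\eta^2$.

Pinsker's inequality now gives $\mathrm{TV}(Q,Q_0)\le C\eta$. For small $\eta$, every test has risk at least $\gamma$ at separation $ca\asymp\min(\rho_0,n^{-1/4})$.

**Part II. If $\rho_0>n^{-1/4}$ and $\theta>0$, an interaction of order $\min(\theta,1)\rho_0$ is undetectable.**

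Take $J_1=J_*$ and $h=\nu$, and choose $M,\eta$ afresh. Here $nJ_*^{-2r}>\sqrt n>J_*$. Thus (A.1) implies
$$\Gamma^2\ge\tfrac14M^2\log n,\qquad d\ge c\sqrt n/\log n,\qquad h\le8\eta^2d\log\Gamma. \tag{A.9}$$
Since $\Gamma\le J$, we also have $na^4=ha^2\le d$.

For $0\le\vartheta\le1$, consider the regression function $m^\circ(U)+a\cos(JU-\vartheta G)$. As $1,Z_1,Z_2$ span all functions of $G$, it has the form (1), with
$$m_\ell(u)=a\operatorname{Re}(z_\ell e^{iJu}),\qquad z_\ell=E(Z_\ell e^{-i\vartheta G}),\qquad\ell=1,2.$$
Condition (C2) holds for small $\eta$. The oscillation adds $aJe^{-J^2/2}E\sin(\vartheta G)\ge0$ to the trend of $m_0$.

For large $J$ we have $a|z_\ell|/2\le\sigma_\ell\le a|z_\ell|$. Orthogonality gives $z_1=-i\vartheta(\operatorname{var}G)^{1/2}+O(\vartheta^2)$ and $z_2=O(\vartheta^2)$. Hence $\vartheta=c\min(\theta,1)$, with $c$ small, gives an alternative that satisfies (C4) and has $\Delta\ge ca\min(\theta,1)$. Replacing $\vartheta$ by zero gives a null model.

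We use Lindeberg's replacement method. Let $Q_i$ be the mixture over $\beta\sim\mu$ in which the first $i$ observations follow the alternative and the others follow the null. Let $\mathcal D$ consist of all observations except the $i$th. The pair $(\beta,\mathcal D)$ has the same law under $Q_{i-1}$ and $Q_i$.

In (A.4), Lemma A.3 gives $|E(ff')|\le6a^2\lambda$. The cross terms are at most $Ce^{-(J-1)^2/2}\le1/n$, because $D$ and $D'$ contain only frequency vectors of length one. So the hypothesis of Lemma A.4 holds. With $8\eta^2\le c_0$ and $M^2\ge16/c_0$, (A.9) gives $\bar\lambda\le3n^{-4}$.

Define
$$F_{y,g}(u,v)=\phi\{y-m^\circ(u)-a\cos(v-\vartheta g)\}-\phi\{y-m^\circ(u)-a\cos v\}.$$
With $\langle\cdot\rangle$ the posterior average given $\mathcal D$,
$$\mathrm{TV}(Q_i,Q_{i-1})=\frac12\int E\big|\langle F_{y,G_i}(\beta^TX_i,J\beta^TX_i)\rangle\big|\,dy.$$

The function $F_{y,g}$ is periodic in both arguments, and each of its derivatives is bounded by a multiple of $\Psi(y)$. Its mean in $v$ is zero, so its Fourier series contains only terms $e^{i(ku+lv)}$ with $l\ne0$.

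Set $v=Ju$. The terms with $|k|\le J/2$ have frequencies $|k+lJ|\ge J/2$, and their sum has norm at most $C\Psi(y)$. For every fixed $p$, the remaining terms sum to at most $C_pJ^{-p}\Psi(y)$ in absolute value. Applying Lemma A.3 as in Step 4 and summing over $i$, we obtain
$$\mathrm{TV}(Q_n,Q_0)\le Cn\,(n^{-2}+C_pJ^{-p}).$$
This tends to zero for large $p$, since $J\ge n^c$.

If $\rho_0\le n^{-1/4}$, then $\rho_n=\rho_0$, and Part I proves the theorem. Otherwise $\rho_n\le n^{-1/4}+\min(\theta,1)\rho_0$, and the two parts together prove it. ∎

### A.3. Proof of Theorem 2

We use two published results.

- *Hanson–Wright inequality* (Rudelson and Vershynin, 2013). Let $\zeta$ have independent centered coordinates with bounded sub-Gaussian norms, and let $A$ have zero diagonal. Then $P\{\zeta^TA\zeta>C(\|A\|_F\sqrt x+\|A\|_{\rm op}x)\}\le2e^{-x}$.
- *Sub-Gaussian mean estimation* (Lugosi and Mendelson, 2019). Let $1\le x\le cN$. From $N$ independent copies of a vector with covariance matrix $\Sigma$, its mean can be estimated with Euclidean error at most $C\{(\operatorname{tr}\Sigma+x\|\Sigma\|_{\rm op})/N\}^{1/2}$, with probability at least $1-e^{-x}$.

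Call an event *likely* if its probability is at least $1-\gamma/10$, uniformly over the models considered. The null and any one alternative together involve fewer than ten such events.

We have $E\hat w=\kappa_0\beta$, where $\kappa_0=E\{Um_0(U)\}$, and $E|\hat w-\kappa_0\beta|^2\le Cd/n$. Choose $C_1$ so that the event $|\hat w-\kappa_0\beta|\le C_1\sqrt{d/n}$ is likely.

The distance from $\kappa_0\beta$ to the line through a unit vector $b$ is $|\kappa_0|\{1-(b^T\beta)^2\}^{1/2}$. So, on this event,
$$
(\hat\beta^T\beta)^2\ge e^{-2C_1^2\tau^2}\quad\text{if }J_P\ge J_S, \tag{A.10}
$$
where we used that $\tau\le n^{-c}$ in this case. Similarly, some $b^*\in\mathcal B_{J_S}$ satisfies $(b^{*T}\beta)^2\ge1-J_S^{-2}$. With $K_S=\lceil J_S^2\rceil$, this gives
$$|b^{*T}\beta|^{K_S}\ge1/2. \tag{A.11}$$

**Lemma A.5.** *Let $n^c\le J\le J_0$, $h\ge1$ and $\sqrt{Jh}+h\le2nJ^{-2r}$. Let $\mathcal B$ depend only on the first part of the sample, with $\log|\mathcal B|\le Ch$. For large $C_2$, the test $\mathcal T(\mathcal B,J,h)$ has level at most $\gamma/5$. Given the first part, it is likely to reject if*
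$$\|(m_\ell-\hat c_\ell)_q\|_\phi\ge C'J^{-r},\qquad q=b^T\beta,$$
*for some $\ell\in\{1,2\}$ and $b\in\mathcal B$, where $C'$ is a large constant.*

*Proof.* There are at most $CJ$ cells. They have length at most $J^{-1/3}$ and lie in $|v|\le C\sqrt{\log J}$, so $\phi$ varies by a factor of at most two on each. By equivalence of norms on polynomials, $|\Pi(v,v')|\le C/p_I$ for $v,v'\in I$. The kernel vanishes unless both arguments lie in the same cell.

A cell belonging to the integer $k$ has
$$p_I\ge ce^{-k}\pi_k^{1-1/(3r)}/J\ge ce^{-k}J^{-2r-1/3}.$$
Since $n\ge J^{2r+1/2}$, we get $Np_I\ge J^{1/7}$. By Chernoff's bound, any fixed $b$ is likely to be regular. For $\|f\|_r\le C$, Taylor's formula on the cells and the normal tail bound outside them give
$$\|f-\Pi f\|_\phi^2\le C\sum_{k\ge0}\pi_k(J\pi_k^{1/(3r)})^{-2r}+CJ^{-2r}\le CJ^{-2r}. \tag{A.12}$$

Under the null, $m_\ell\equiv c_\ell$, and the event $N\max_\ell(\hat c_\ell-c_\ell)^2\le C$ is likely. Condition on the first part and on all exposures. Then $\zeta_i=Y_iZ_{\ell i}-c_\ell$ are independent, centered and uniformly sub-Gaussian. We can write $S_\ell(b)=(\zeta+z)^TA(\zeta+z)$, where $|z|\le C$ and
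$$A_{ij}=N^{-1}\Pi(b^TX_i,b^TX_j)1\{i\ne j\}.$$
For regular $b$, summing within cells gives $\|A\|_{\rm op}\le C$ and $\|A\|_F^2\le CJ$. Apply the Hanson–Wright inequality to $\zeta^TA\zeta$ and a sub-Gaussian bound to $z^TA\zeta$. For $x\ge1$, this gives
$$P\{S_\ell(b)>C(\sqrt{Jx}+x)\}\le4e^{-x}.$$
A union bound, with $x$ a large multiple of $h$, proves the claim on the level.

For the power, put $f=(m_\ell-\hat c_\ell)_q$ and condition on the first part only. Hoeffding's decomposition and $E(Y^2\mid X)\le C$ give
$$ES_\ell(b)=(N-1)\|\Pi f\|_\phi^2,\qquad\operatorname{var}S_\ell(b)\le C\{J+ES_\ell(b)\}.$$
By (A.12), the mean is an arbitrarily large multiple of $\sqrt{Jh}+h$ when $C'$ is large. Chebyshev's inequality completes the proof. ∎

Both the plug-in test and the search test satisfy the conditions of Lemma A.5, by (4) and $nJ_0^{-2r}=\sqrt{J_0}$. Suppose that $\Delta\ge M\rho_0$ with $M$ large. Choose $\ell$ with $\sigma_\ell^2\ge\Delta^2/2$, and put $f=m_\ell-\hat c_\ell$.

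If $J_S>J_P$, then (A.2) with $K=K_S$ and (A.11) give $\|f_q\|_\phi\ge cMJ_S^{-r}$ at $b^*$.

If $J_P\ge J_S$, take $K=\lfloor cJ_P^2\rfloor$ with $c$ small. By (A.10) and (4), $q=\hat\beta^T\beta$ satisfies
$$|q|^{2K}\ge\exp\Big(-\frac{4r}{4r+1}\tau^2J_P^2\Big)=(J_P/J_0)^{2r}.$$
Then (A.2) gives $\|f_q\|_\phi\ge cMJ_0^{-r}$. In either case rejection is likely.

It remains to treat the additional test used when $\rho_0>n^{-1/4}$. It needs a direction that is accurate at those degrees where $\tilde m$ has appreciable coefficients. The selection rule below is in the spirit of Lepski (1990).

**Lemma A.6.** *Let $\rho_0>n^{-1/4}$. The first two parts of the sample yield a unit vector $\hat b$ with the following property. On the intersection of two likely events, there is an integer $K\ge0$ such that $q=\hat b^T\beta$ satisfies*
$$\sum_{k=1}^Kk^sq^{-2k}\tilde m[k]^2\le C,\qquad\sum_{k>K}\tilde m[k]^2\le C\rho_0^2, \tag{A.13}$$
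*with $q\ne0$ if $K\ge1$.*

*Proof.* Suppose first that $J_P\ge J_S$. Take $\hat b=\hat\beta$ and $K=\lfloor c_1J_P^2\rfloor$. The second bound follows from Lemma A.2.

In the first sum, the terms with $k\le\tau^{-2}$ contribute at most $C$, by (A.10) and Lemma A.2. By Lemma A.1(ii), the others contribute at most $Cn^{2C_1^2c_1}\tau^{r-1}$. This is bounded for small $c_1$, since $\tau\le n^{-c}$.

Now suppose that $J_S>J_P$. Put $\tilde Y=Y\{2+2E(Z_1Z_2^2)Z_1+E(Z_2^3)Z_2\}$, so that $E(\tilde Y\mid X)=\tilde m(U)$. The vector $(\tilde Y\psi_k(b^TX))_{1\le k\le K_S}$ has mean $((b^T\beta)^k\tilde m[k])_k$ and covariance matrix at most $CI$.

We have $K_S\le2\sqrt n\le2n\rho_0^2$ and $H(J_S)\le n\rho_0^2=o(n)$. Apply the estimator of Lugosi and Mendelson to the second part, with $x$ a large multiple of $H(J_S)$. It is likely that these means are estimated within $e_n=C\rho_0$ for all $b\in\mathcal B_{J_S}$ simultaneously.

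For $0\le j\le K_S$, let
$$T(j,b)^2=\sum_{j<k\le K_S}(b^T\beta)^{2k}\tilde m[k]^2,\qquad T(j)=T(j,\beta).$$
The corresponding estimates satisfy $|\hat T(j,b)-T(j,b)|\le e_n$. By (A.11), $T(j,b^*)\ge T(j)/2$.

Let $K$ be the least $j$ with $\max_b\hat T(j,b)\le3e_n$. It exists because $\hat T(K_S,b)=0$. Then $T(K)\le8e_n$, which together with Lemma A.2 gives the second bound in (A.13). If $K=0$, take $\hat b=\hat\beta$.

If $K\ge1$, let $\hat b$ maximize $\hat T(K-1,\cdot)$, with maximum $t>3e_n$. Then
$$|q|^KT(K-1)\ge T(K-1,\hat b)\ge t-e_n\ge\frac{t+e_n}2\ge\frac{T(K-1,b^*)}2\ge\frac{T(K-1)}4 .$$
The left side is positive, so $|q|^K\ge1/4$. The first sum in (A.13) is therefore at most $16\sum_{k\ge1}k^s\tilde m[k]^2\le C$. ∎

Put $R_0^2=\sum_{k\ge1}k^{-s}q^{2k}m_2[k]^2$. Given $\hat b$, the $k$th average in $R$ has mean $q^km_2[k]$ and variance at most $C/n$. Since $s>1$, we get $E(R-R_0)^2\le C/n$. Also $\hat{\mathcal V}-\mathcal V=O_p(n^{-1/2})$ uniformly, because the fourth moments are bounded and the genotype probabilities are positive.

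Under the null, $\mathcal V=R_0=0$. Thus for large $C_3$ the additional test has level at most $\gamma/5$. Under an alternative, it is likely to reject when $|\mathcal V|+R_0$ is a large multiple of $n^{-1/2}$.

Now let $\Delta\ge M\rho_n$. The case $\rho_n=\rho_0$ was treated above. Otherwise $\rho_0>n^{-1/4}$, $\theta<1$, and
$$\sigma_1\ge M(n^{-1/4}+\theta\rho_0)/\sqrt2.$$
By (A.13) and the Cauchy–Schwarz inequality,
$$|\operatorname{cov}\{m_2(U),\tilde m(U)\}|=\Big|\sum_{k\ge1}m_2[k]\tilde m[k]\Big|\le CR_0+C\sigma_2\rho_0.$$
By (C4), $\sigma_2\rho_0\le\sigma_1\theta\rho_0\le\sqrt2\,\sigma_1^2/M$. For large $M$, (3) therefore gives
$$|\mathcal V|+CR_0\ge\omega\sigma_1^2/2\ge cM^2n^{-1/2},$$
and rejection is likely. ∎

### A.4. Proof of Corollary 1

The stated condition is equivalent to $x:=\tau^2J_0^2=O(1)$. We have $\rho_PJ_0^r=\{x/\log(1+x)\}^{r/2}$, so the condition is sufficient by Theorem 2.

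Suppose that $x\to\infty$ along a subsequence. Then $\rho_PJ_0^r\to\infty$. Also $H(J_d)\to\infty$, since $H(J_d)\ge d$, and $J_d\asymp J_0$ when $d$ is bounded. Hence $\rho_SJ_0^r\ge H(J_d)^{r/(4r+1)}\to\infty$. Finally, $n^{-1/4}J_0^r\to\infty$. Thus $\rho_nJ_0^r\to\infty$, and Theorem 1 gives necessity. ∎
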